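# Minimax Regret of Conversational Logistic Bandits for Every Key-Term Pool in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for logistic bandits contain a cold-start term proportional to $\kappa\approx e^S$, where $S$ bounds the norm of the preference vector. Key-term comparisons can reduce this term, but its true size has been unknown, with or without conversations. We determine the minimax regret up to logarithmic factors in every fixed dimension $d$, for every key-term pool and every schedule that allows polylogarithmically many early questions. The answer is an explicit function of the axes of one convex body, which describes what the questions leave unresolved.

Without conversations the rate is $\sqrt T+\min\{T,\ S^{(d-2)/4}\sqrt T,\ S^{d/2}\}$. With the best pool that leaves $k\ge1$ dimensions uncovered, $d$ is replaced by $k+1$, even if the comparison link is unknown. We also find the optimal trade-off between the number of key-terms and the number of questions, solve the case of a fixed arm set, and show that optimistic algorithms are polynomially suboptimal.

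## 1 Introduction

A conversational recommender learns from two sources: reactions to the items it shows, and answers to questions about key-terms such as genres. Zhang et al. [1] modeled this as a contextual bandit with a question budget. Zou, Zeng and Zuo [2] recently studied a hybrid version, in which items receive clicks and key-terms are compared in pairs.

With logistic feedback, regret bounds have a leading term of order $\sqrt T$ and a cold-start term. The leading term is well understood [8, 9]. The cold-start term is bounded by $\kappa d^2$, where $\kappa$ can be as large as $e^S$. For a user with strong preferences this bound is vacuous at every practical horizon. Zou et al. reduce it on the $r$-dimensional subspace that the questions cover, provided the answers are not saturated. A term $\kappa d(d-r)$ remains, and no matching lower bound is known. So it has been unclear how long the cold start lasts, and how much of it a given set of key-terms removes.

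Consider a viewer who likes a narrow class of films. Almost every recommendation is rejected, and each rejection excludes only a thin cap of the possible preference vectors. Asking "comedy or horror?" helps once, but repeating it adds nothing if the answer is nearly certain. The cost of the cold start should therefore depend on how many caps fit into the region that the questions cannot resolve.

**Table 1.** Regret beyond the $\sqrt T$ term, with $k=d-r$. Here $\eta$ is the information parameter of [2]. The last three rows are minimax rates for fixed $d$, up to logarithms.

| Setting | Varying arm sets | Fixed arm set |
|---|---|---|
| Reward-only upper bound [9] | $\kappa d^2$ | same |
| HyConUCB upper bound [2] | $\kappa dk+dr/(\kappa^{-1}+\eta)$ | same |
| No conversations (ours) | $\min\{T,S^{(d-2)/4}\sqrt T,S^{d/2}\}$ | $\min\{T,S^{(d-2)/2}\}$ |
| Best pool, $1\le k<d$ (ours) | $\min\{T,S^{(k-1)/4}\sqrt T,S^{(k+1)/2}\}$ | $\min\{T,S^{(k-1)/2}\}$ |
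| Any pool (ours) | $\Psi_{\rm var}$, Eq. (5) | $\Psi_{\rm fix}$, Eq. (5) |

We make this picture exact. Our contributions are the following.

- We give **matching upper and lower bounds for every key-term pool** (Theorem 5.1). The case without conversations settles the dependence of logistic bandits on $S$ in fixed dimension. It is polynomial, and the regret passes through four regimes as $T$ grows.
- We derive a **design law for key-terms**. With $b$ questions, the best pool of $P$ key-terms replaces $S$ by $1+S/(P^2\sqrt b)$ in $r-1$ directions. A pool chosen independently of $S$ leaves the rate unchanged until exponentially large horizons, even if it spans $\mathbb R^d$.
- We show that **optimism is suboptimal** by a factor of up to $\sqrt S$. Our algorithm combines a cutting-plane interview with a choice between optimism and posterior sampling.
- We prove a **partition theorem for arm–parameter pairs** (Theorem 5.2), which gives all the upper bounds on the cold start.

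Our bounds match within a factor $(d\log(ST))^{O(d)}$. They determine the exponents of $S$, $T$, $P$ and $b$, but not the dependence on a growing dimension.

## 2 Related Work

**Conversational Bandits.** After [1], key-term selection was studied for linear feedback [3, 5] and for dueling feedback [4]. These analyses, like [2], measure a pool through a minimum eigenvalue. The lower bound $\Omega(\sqrt{dT})$ in [5] concerns linear rewards, which do not saturate. Zeng et al. [13] study best-arm identification with hybrid feedback. Vijayan et al. [14] relate the regret of linear bandits to the spectrum of offline data.

**Logistic Bandits.** The factor $\kappa$ multiplied $\sqrt T$ in [6] and was moved to an additive term in [7, 8, 9]. Abeille et al. [8] proved the leading term optimal and removed $\kappa$ for special arm sets such as the ball. The additive term is still listed as a gap in [10]. The closest earlier work on its geometry is by Dong, Ma and Van Roy [11]. They bound Bayesian regret through a "fragility dimension" and construct needle-in-a-haystack instances for steep links. Bakhtiari et al. [12] separate the rounds with a localized estimate from the others, as we do. To our knowledge, none of these works determines the rate in $S$.

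**Techniques.** Our arm-selection rules are likelihood-based optimism [9] and Feel-Good Thompson Sampling [19]. Their analysis uses eluder counting [20], the trace–rank inequality [21] and a standard Hellinger bound for likelihoods [24]. The interview uses the shallow-cut ellipsoid method [22]; cutting planes were used for preference elicitation in [23]. The partition theorem builds on Dudley's polytope approximation [15] and Minty's parametrization of monotone maps [16]; see [17] for volume-sensitive approximation bounds. The lower bound combines haystacks with the trade-off known from apple tasting [18].

## 3 Problem Formulation

### 3.1 Logistic Model

Let $\mu(u)=1/(1+e^{-u})$ and $\phi(u)=\arcsin\sqrt{\mu(u)}=\arctan e^{u/2}$. The Hellinger affinity of two laws $p,p'$ is $\sum_y\sqrt{p(y)p'(y)}$. For Bernoulli laws with means $\mu(u)$ and $\mu(u')$, it equals $\cos(\phi(u)-\phi(u'))$. We also use

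$$\dot\phi(u)=\tfrac12\sqrt{\dot\mu(u)}=\frac1{4\cosh(u/2)},\qquad \dot\mu(u+w)\le e^{|w|}\dot\mu(u),\tag{1}$$

$$\mu(u+w)-\mu(u)=\coth(w/4)\,\sin^2\big(\phi(u+w)-\phi(u)\big)\quad(w>0).\tag{2}$$

To check (2), put $A=\sin\phi(u+w)\cos\phi(u)$ and $B=\cos\phi(u+w)\sin\phi(u)$. The left side is $A^2-B^2$, the sine is $A-B$, and $A/B=e^{w/2}$.

### 3.2 Conversational Logistic Bandits with Hybrid Feedback

We use the logistic case of the model in [2]. Let $d,T\ge2$ and $S\ge1$. The unknown parameter $\theta^\star$ lies in $\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le S\}$.

There are $P$ key-terms with known features in the unit ball. The **pool** $\mathcal Q=-\mathcal Q$ is the set of their pairwise differences. Put $U=\operatorname{span}\mathcal Q$, $r=\dim U$ and $k=d-r$. In [2], key-term features are weighted averages of item features. Any finite subset of the unit ball arises in this way by adding one item per key-term, so we take the pool as given, separately from the arm sets.

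The schedule $b(t)$ is known, integer-valued and nondecreasing, with $b(0)=0$ and $b(T)\le T$. Round $t$ proceeds as follows.

1. The learner sees a finite arm set $\mathcal X_t$ in the unit ball.
2. It asks $b(t)-b(t-1)$ adaptive questions $q\in\mathcal Q$. Each answer is Bernoulli with mean $\mu(q^\top\theta^\star)$.
3. It plays $x_t\in\mathcal X_t$ and receives a Bernoulli reward $r_t$ with mean $\mu(x_t^\top\theta^\star)$.

With $x_{t,\star}$ the best arm in $\mathcal X_t$, define

$$R(T)=\sum_{t\le T}\big[\mu(x_{t,\star}^\top\theta^\star)-\mu(x_t^\top\theta^\star)\big],\qquad T/\kappa_\star=\sum_{t\le T}\dot\mu(x_{t,\star}^\top\theta^\star).$$

Let $R^\star_{\rm var}$ be the minimax expected regret over all $\theta^\star\in\Theta$ and all sequences of arm sets. Let $R^\star_{\rm fix}$ be the same quantity over constant sequences.

Put $\Lambda=\lceil\log(ST)\rceil+5$. The symbols $C$ and $O(\cdot)$ refer to absolute constants. A tilde hides factors $(d\Lambda)^{O(d)}$.

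## 4 Interview and Recommendation Algorithm

### 4.1 Confusion Bodies

Put $\epsilon_b=1/(20\sqrt b)$, with $\epsilon_0=\infty$. The perturbations of $\theta\in\Theta$ that $b$ questions cannot detect form the set

$$\mathcal V_b(\theta)=\big\{v:\ \theta\pm v\in\Theta,\ \ |\phi(q^\top(\theta\pm v))-\phi(q^\top\theta)|\le\epsilon_b\ \ \forall q\in\mathcal Q\big\}.$$

It is compact and symmetric. It is convex because $\phi$ is monotone. The **confusion body** adds the radial segment:

$$\mathcal D_b(\theta)=[-\theta,\theta]+\mathcal V_b(\theta).$$

Let $\mathcal J$ be its John ellipsoid, taken within its linear span. By John's theorem, $\mathcal J\subseteq\mathcal D_b(\theta)\subseteq\sqrt d\,\mathcal J$. Let $s_1\ge\dots\ge s_d\ge0$ be the semi-axes of $\mathcal J$, and define

$$N_b(\theta)=\prod_{i=3}^d\sqrt{1+s_i},\qquad L_b(\theta)=1+s_2.\tag{3}$$

Informally, $N$ is the size of the largest haystack that fits in the body, and $L$ is the number of haystacks that can be presented in succession.

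### 4.2 Localization by Questions

Put $J=20d^2\Lambda$ and $b_0=2048J\lceil\log(2JT)\rceil$. For $b_0\le b\le T$, the procedure **Interview**$(b)$ uses the tolerance $\epsilon=\frac18\sqrt{b_0/b}$. It maintains an ellipsoid $c+E$ with center $c$, initially $\Theta$, and repeats these steps.

1. If $c+v\notin\Theta$ for some $v\in E/(2d)$, keep the halfspace $\{\theta:(c+v)^\top\theta\le\|c+v\|^2\}$.
2. Otherwise, look for $v\in E/(2d)$ and $q\in\mathcal Q$ with $\phi(q^\top(c+v))>\phi(q^\top c)+\epsilon$. If there are none, return $c$.
3. If step 2 found a pair, ask $q$ a total of $\lfloor b/J\rfloor$ times and let $\bar o$ be the mean answer. Keep $\{\theta:q^\top\theta\le q^\top(c+v)\}$ if $\arcsin\sqrt{\bar o}\le\phi(q^\top c)+\epsilon/2$. Otherwise keep $\{\theta:q^\top\theta\ge q^\top c\}$.
4. Replace $c+E$ by the smallest ellipsoid containing its intersection with the kept halfspace.

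After $J$ cuts the procedure gives up and returns $0$.

**Lemma 4.1.** *Interview$(b)$ asks at most $b$ questions and returns an interior point $c$ of $\Theta$. With probability at least $1-1/T$, we have $\theta^\star\in20d\sqrt{b_0}\,\mathcal D_{b'}(c)$ for every $b'\le4b$.*

The body is the one at $c$, which may differ from the one at $\theta^\star$. This is why the guarantee does not depend on the size of the pool.

### 4.3 Algorithm Design

Consider a box $\mathcal B=\prod_i[-a_i,a_i]$ in some orthonormal basis, with $S\ge a_1\ge\dots\ge a_d>0$. Put

$$M=\Lambda^5\prod_{i=3}^d\big\lceil4\sqrt{da_i}\big\rceil.\tag{4}$$

We use two rules on a block of $n$ rounds. Each uses only the rewards from that block.

**Optimistic rule.** Let $\mathcal L_t$ be the negative log-likelihood of the rewards before round $t$. Put $\beta=2d\log(1+2ST)+2\log T+2$ and

$$\mathcal C_t=\Big\{\theta\in\mathcal B\cap\Theta:\ \mathcal L_t(\theta)\le\min_{\mathcal B\cap\Theta}\mathcal L_t+\beta\Big\}.$$

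Choose $(x_t,\theta_t)$ to maximize $x^\top\theta$ over $\mathcal X_t\times\mathcal C_t$.

**Sampling rule.** Let $\mathcal G$ be a maximal $1/T$-separated subset of $\mathcal B\cap\Theta$, and put $\gamma=\sqrt{\Lambda/(nM)}$. Define

$$f_t(\theta)=(\mu(x_t^\top\theta)-r_t)^2-\gamma\max_{x\in\mathcal X_t}\mu(x^\top\theta).$$

Draw $\theta\in\mathcal G$ from $\pi_t(\theta)\propto\exp(-\frac1{16}\sum_{\tau<t}f_\tau(\theta))$ and play its best arm.

**Algorithm 1.**

1. Spend the questions on Interview$(b_0)$, Interview$(2b_0)$, Interview$(4b_0)$, and so on. Play arbitrarily while $b(t)<b_0$.
2. Epoch $j\ge0$ consists of the rounds with $(2^{j+1}-1)b_0\le b(t)<(2^{j+2}-1)b_0$. For a nonempty epoch, let $n$ be its length, $\bar t$ its last round, and $c$ the output of Interview$(2^jb_0)$.
3. Align $\mathcal B$ with the John ellipsoid of $\mathcal D_{b(\bar t)}(c)$. Take $a_i=\min\{S,\Gamma s_i\}$, where $\Gamma=20d^{3/2}\sqrt{b_0}$.
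4. If arm sets may vary and $n\le(1+a_2)^2M$, use the sampling rule throughout the epoch. Otherwise use the optimistic rule.

## 5 Regret Analysis

Let $t_0=|\{t\le T:b(t)<b_0\}|$. Writing $N=N_{b(t)}(\theta)$ and $L=L_{b(t)}(\theta)$, define

$$\Psi_{\rm var}=\max_{t\le T}\sup_{\theta\in\Theta}\min\{t,\sqrt{tN},LN\},\qquad \Psi_{\rm fix}=\max_{t\le T}\sup_{\theta\in\Theta}\min\{t,N\}.\tag{5}$$

**Theorem 5.1.** *Fix any pool and schedule. Let $(R^\star,\Psi)$ be either $(R^\star_{\rm var},\Psi_{\rm var})$ or $(R^\star_{\rm fix},\Psi_{\rm fix})$. On every instance of the corresponding class, Algorithm 1 satisfies*

$$\mathbb E R(T)\le t_0+Cd\Lambda^2\sqrt{T/\kappa_\star}+(d\Lambda)^{Cd}\,\Psi.$$

*Conversely, $R^\star\ge(d\Lambda)^{-Cd}(\sqrt T+\Psi)$. Hence, whenever $t_0=\tilde O(1)$,*

$$R^\star=\tilde\Theta\big(\sqrt T+\Psi\big).$$

The condition on $t_0$ holds for the usual schedule $b(t)=\lfloor\rho t\rfloor$ with constant $\rho\in(0,1]$. It also holds for any schedule that begins with $b_0$ questions.

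*Proof sketch.* The interview confines $\theta^\star$ to a box. The remaining difficulty is that a saturated arm reveals almost nothing about other arms. We therefore group arm–parameter pairs so that playing the arm of one member tests the parameters of all members.

The **level** of a pair $(x,\theta)$ with $x^\top\theta\ge-\Lambda$ is $\min\{\lfloor x^\top\theta\rfloor,\Lambda\}$. A family of pairs is **coherent** if all members have the same level $\ell$, and $x^\top\theta'\ge\ell-3$ for any two members $(x,\theta)$ and $(x',\theta')$.

**Theorem 5.2 (partition).** *Any family of pairs with $\|x\|\le1$, $\theta\in\mathcal B$ and $x^\top\theta\ge-\Lambda$ splits into $O((1+da_2)M)$ coherent groups. If each $x$ is a best arm for its $\theta$ in one common arm set, then $O(M)$ groups suffice.*

Optimism pays $O(\beta)$ per group for its large errors, counting groups across all rounds. Sampling pays for the square root of the number of groups within one round. This gives the next lemma.

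**Lemma 5.3.** *Suppose $\theta^\star\in\mathcal B$. Consider a block of $n\le T$ rounds, and let $W$ be the sum of $\dot\mu(x_{t,\star}^\top\theta^\star)$ over the block.*

*(a) The optimistic rule has expected regret $O\big(d\Lambda^{3/2}\sqrt W+d^2\Lambda(1+a_2)M\big)$. For a fixed arm set, the factor $1+a_2$ can be dropped.*

*(b) The sampling rule has expected regret $O(d\sqrt{\Lambda Mn})$.*

For the lower bound, we present $H\lesssim L$ haystacks of about $N$ arms in succession, each alongside a safe arm. Searching all of them costs $HN$, and missing the needle costs $t/H$. Complete proofs are in Appendices A and B. ∎

**Regret order.** The following corollaries are proved in Appendix C.

**Corollary 5.4 (no conversations).** *For logistic bandits with rewards only,*

$$R^\star_{\rm var}=\tilde\Theta\Big(\sqrt T+\min\{T,S^{\frac{d-2}4}\sqrt T,S^{\frac d2}\}\Big),\qquad R^\star_{\rm fix}=\tilde\Theta\Big(\sqrt T+\min\{T,S^{\frac{d-2}2}\}\Big).$$

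With varying arm sets, the regret is linear until $T=S^{(d-2)/2}$. It grows as $S^{(d-2)/4}\sqrt T$ until $T=S^{(d+2)/2}$. It then stays at $S^{d/2}$ until $T=S^d$, when the usual $\sqrt T$ term takes over.

**Corollary 5.5 (best pool).** *Let $1\le r\le d$, $P\ge5d^2$ and $t_0=\tilde O(1)$. Put $S_t=1+S/(P^2\sqrt{1+b(t)})$. Among pools of rank $r$ with at most $P$ key-terms, the smallest minimax regret is $\tilde\Theta(\sqrt T+\Psi)$, where (5) is evaluated at*

$$(N,L)=\begin{cases}\big(S^{(k-1)/2}S_t^{(r-1)/2},\ S\big),&k\ge1,\\[2pt] \big(S_t^{(d-2)/2},\ S_t\big),&k=0.\end{cases}$$

In particular, about $\sqrt S$ key-terms are as good as any larger number. They give $\tilde\Theta(\sqrt T)$ when $k=0$. For $k\ge1$ they give

$$R^\star_{\rm var}=\tilde\Theta\Big(\sqrt T+\min\{T,S^{\frac{k-1}4}\sqrt T,S^{\frac{k+1}2}\}\Big),\qquad R^\star_{\rm fix}=\tilde\Theta\Big(\sqrt T+\min\{T,S^{\frac{k-1}2}\}\Big).\tag{6}$$

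Thus the first covered dimension does not change the rate, and each further one divides $N$ by $\sqrt S$ until $k=1$. For fixed $k$ and a linear schedule, the upper bounds in (6) hold with factors only polynomial in $d$ (Appendix C.1).

**Corollary 5.6 (coverage is not enough).** *For every pool there is $c>0$ such that the rates of Corollary 5.4 hold under every schedule whenever $T\le e^{cS}/400$. The hidden constants depend on the pool.*

**Regret comparisons.** In fixed dimension, Theorem 5.1 replaces the exponential terms of [2, 9] by polynomials with optimal exponents. It keeps the leading term $d\sqrt{T/\kappa_\star}$ up to $\Lambda^2$. It does not reproduce the further reduction of that term which [2] obtains on favorable instances.

The sampling rule cannot be replaced by optimism. Call a learner *optimistic* if it plays a maximizer of $\sup_{\theta\in\mathcal E_t}x^\top\theta$, where $\mathbb P(\theta^\star\in\mathcal E_t)\ge1/2$ on every instance and in every round. This includes HyConUCB.

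**Proposition 5.7.** *Every optimistic learner has worst-case expected regret $\tilde\Omega(\max_t\sup_\theta\min\{t,LN\})$ on varying arm sets, whatever questions it asks.*

For example, without conversations and at $T=S^{d/2}$, optimism incurs $\tilde\Omega(T)$. The minimax regret there is $\tilde O(T/\sqrt S)$.

## 6 Extension to an Unknown Comparison Link

The confusion body already contains the radial direction. This suggests that answers need only locate the direction of the covered part of $\theta^\star$, so their link and temperature should not matter.

Call the answers **ordinal** if, given the past, they agree with the sign of $q^\top\theta^\star$ with probability at least $2/3$ whenever $|q^\top\theta^\star|\ge1$. They may be arbitrary otherwise.

**Theorem 6.1.** *Let $b(t)=\lfloor\rho t\rfloor$ with constant $\rho\in(0,1]$, and let $U$ have codimension $1\le k<d$. There is a pool of $O(d^2\sqrt S)$ key-terms spanning $U$ for which the minimax regret under ordinal answers is given by (6). It is attained with $O(b_0)$ questions in total.*

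The proof is in Appendix C.2.

## 7 Concluding Remarks

In fixed dimension, the cold start of a conversational logistic bandit is polynomial in $S$ and is determined by the axes of the confusion body. A pool helps when it contains questions on which the user is close to indifferent. Spanning the feature space is not sufficient.

Three questions remain open. The first is the rate for i.i.d. arm sets, which lies between $R^\star_{\rm fix}$ and $R^\star_{\rm var}$. The second is the value of fewer than $b_0$ questions. The third is the regime of growing $d$, where our hidden factors matter and the net used by the sampling rule is exponentially large.

## A Auxiliary Results

### A.1 Guarantee for the Interview

We use the shallow-cut lemma [22, §3.3]. If the boundary of a halfspace meets $c+E/(2d)$, then the part of $c+E$ in that halfspace lies in an ellipsoid of volume at most $e^{-1/(20d)}\operatorname{vol}E$.

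*Proof of Lemma 4.1.* There are at most $J$ batches of $\lfloor b/J\rfloor$ questions. The returned point is either $0$ or satisfies $c+E/(2d)\subseteq\Theta$, so it is interior.

The KL divergence is at least $-2\log$ of the affinity, and $-2\log\cos z\ge z^2$. By the Chernoff bound, a batch therefore has $|\arcsin\sqrt{\bar o}-\phi(q^\top\theta^\star)|>\epsilon/4$ with conditional probability at most

$$2\exp(-\lfloor b/J\rfloor\epsilon^2/16)\le1/(JT).$$

Assume this happens in no batch.

The map $\theta\mapsto\phi(q^\top\theta)$ is $\frac12$-Lipschitz. So every cut keeps all points of $\Theta$ within distance $\epsilon/2$ of $\theta^\star$. These points include a ball of radius $\epsilon/4$. Since $\epsilon\ge T^{-1/2}$, there are at most $20d^2\log(4S/\epsilon)<J$ cuts.

Thus the procedure returns in step 2, with $\theta^\star\in c+E$. Because $\mathcal Q=-\mathcal Q$ and $\phi(-u)=\pi/2-\phi(u)$, every $v\in E/(2d)$ and $q\in\mathcal Q$ satisfy

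$$|\phi(u\pm w)-\phi(u)|\le\epsilon,\qquad u=q^\top c,\quad w=|q^\top v|.$$

We claim that $|\phi(u\pm\alpha w)-\phi(u)|\le2\alpha\epsilon$ for $\alpha\in[0,1]$. By symmetry assume $u\le0$. Then $u+w\le1$, because $\phi(1)-\phi(0)>1/8\ge\epsilon$. The function $g(z)=\dot\phi(\min\{z,0\})$ is nondecreasing, and $g/2\le\dot\phi\le g$ on $(-\infty,1]$. Both differences are therefore at most $\alpha\int_u^{u+w}g\le2\alpha\epsilon$.

Take $\alpha=1/(10\sqrt{b_0})$, so that $2\alpha\epsilon=\epsilon_{4b}\le\epsilon_{b'}$. Then $E\subseteq20d\sqrt{b_0}\,\mathcal V_{b'}(c)$, which proves the lemma. ∎

### A.2 Confidence Sequence

Write $D_\tau(\theta)=\phi(x_\tau^\top\theta)-\phi(x_\tau^\top\theta^\star)$.

**Lemma A.1.** *Suppose $\theta^\star\in\mathcal B$. With probability at least $1-1/T$, every round $t$ of the block satisfies $\theta^\star\in\mathcal C_t$ and*

$$\sum_{\tau<t}D_\tau(\theta)^2\le2\beta\qquad\text{for all }\theta\in\mathcal C_t.\tag{7}$$

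*Proof.* For fixed $\theta$, the process

$$e^{-(\mathcal L_t(\theta)-\mathcal L_t(\theta^\star))/2}\Big/\prod_{\tau<t}\cos D_\tau(\theta)$$

is a nonnegative martingale with mean one. Apply Ville's inequality at each point of a $1/T$-net of $\Theta$ of size at most $(1+2ST)^d$. Both $\mathcal L_t$ and $\sum_{\tau<t}D_\tau^2$ are $T$-Lipschitz. So with probability at least $1-1/T$,

$$0\le\sum_{\tau<t}D_\tau(\theta)^2\le\mathcal L_t(\theta)-\mathcal L_t(\theta^\star)+\beta$$

for all $t$ and all $\theta\in\Theta$. Both claims follow. ∎

### A.3 The Partition Theorem

*Proof of Theorem 5.2.* In each pair of level $\Lambda$, replace $\theta$ by $\Lambda\theta/(x^\top\theta)$. This keeps $\theta$ in $\mathcal B$ and preserves its best arms. Since $\Lambda-3>0$, coherence of the shrunken pairs implies coherence of the original ones. We may thus assume $x^\top\theta\in[\ell,\ell+1)$ for every pair of level $\ell$.

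**Step 1: fix two coordinates by rescaling.** Put $\delta=1/(24\Lambda)$ and $\zeta=1/(100S)$. Consider the grid $\{\pm\zeta(1+\delta)^j:j=0,1,\dots\}$. In this proof, subscripts denote coordinates.

If $|\theta_1|\ge\zeta$, multiply $\theta$ by the factor in $((1+\delta)^{-1},1]$ that puts its first coordinate on the grid. Call the result $\tilde\theta$, and put $\xi=\tilde\theta_1$. Otherwise put $\tilde\theta=\theta$ and $\xi=0$. Treat $x$ in the same way using its *second* coordinate, obtaining $\tilde x$ and $\lambda$. Then

$$|\tilde\theta_1-\xi|\le\zeta,\qquad|\tilde x_2-\lambda|\le\zeta.$$

There are $O(\Lambda^5)$ possible labels $(\ell,\xi,\lambda)$.

For any two pairs, $x^\top\theta'=\omega\,\tilde x^\top\tilde\theta'$ with $1\le\omega\le1+3\delta$. So an upper or lower bound of magnitude at most $2\Lambda$ passes from either product to the other with a loss of at most $1/4$. In particular, $\tilde x^\top\tilde\theta\ge\ell-1/4$.

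**Step 2: form cells.** For $i\ge3$, put $y_i=\tilde\theta_i/\sqrt{a_i}$ and $p_i=\sqrt{a_i}\,\tilde x_i$. Then $|y_i+p_i|\le2\sqrt{a_i}$. Divide this range into $\lceil4\sqrt{da_i}\rceil$ equal intervals, and let $z_i$ be the midpoint of the one containing $y_i+p_i$. Then $\|z-y-p\|^2\le1/4$.

A *cell* consists of the pairs with the same label and the same $z$. There are $O(M)$ cells.

**Step 3: order each cell by a potential.** Define

$$\Phi=\lambda\tilde\theta_2-\tfrac12\|y-z\|^2.$$

Since $\|y-z\|^2\le9da_2$, the values of $\Phi$ lie in an interval of length $6da_2$. For two pairs in one cell,

$$\begin{aligned}\Phi'-\Phi&=\lambda(\tilde\theta_2'-\tilde\theta_2)+p^\top(y'-y)+(z-y-p)^\top(y'-y)-\tfrac12\|y'-y\|^2\\&\le\lambda(\tilde\theta_2'-\tilde\theta_2)+p^\top(y'-y)+\tfrac18.\end{aligned}$$

The sum of the first two terms differs from $\tilde x^\top(\tilde\theta'-\tilde\theta)$ by at most $2\zeta+2\zeta S<1/8$. Using $\tilde x^\top\tilde\theta\ge\ell-1/4$, we obtain

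$$\tilde x^\top\tilde\theta'\ge\ell-\tfrac12+\Phi'-\Phi.\tag{8}$$

If $|\Phi'-\Phi|\le2$, then (8) gives $x^\top\theta'\ge\ell-3$. Splitting each cell according to $\Phi$ into at most $1+3da_2$ parts proves the first claim.

For the second claim, optimality of $x'$ gives $x^\top\theta'\le x'^\top\theta'<\ell+1$. Hence $\tilde x^\top\tilde\theta'\le\ell+5/4$, and (8) gives $\Phi'-\Phi\le7/4$. By symmetry $|\Phi'-\Phi|<2$, so each whole cell is coherent. ∎

## B The Regret Analysis

### B.1 The Optimistic Rule

*Proof of Lemma 5.3(a).* Work on the event of Lemma A.1. Its complement contributes at most $1$ to the expected regret.

Put $u_t=x_t^\top\theta^\star$ and $h_t=x_t^\top\theta_t$, and let $\Delta_t$ be the regret of round $t$. Optimism gives $u_t\le x_{t,\star}^\top\theta^\star\le h_t$. If $h_t<-\Lambda$ or $u_t>\Lambda-4$, then $\Delta_t\le1/T$. Call any other round *cold* if $h_t-u_t>5$, and *warm* otherwise.

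**Cold rounds.** Partition their pairs $(x_t,\theta_t)$ by Theorem 5.2. Take a group of level $\ell$. Let $t$ be its last round and $\tau$ an earlier one. Then $u_\tau\le\ell-4$ and $x_\tau^\top\theta_t\ge\ell-3$.

By (1), $\mu(\ell+1)-\mu(\ell-3)\le C(\mu(\ell-3)-\mu(\ell-4))$. Together with (2), applied with $w=\ell-3-u_\tau\ge1$, this gives

$$\Delta_\tau-\tfrac1T\le\mu(\ell+1)-\mu(u_\tau)\le C\big(\mu(\ell-3)-\mu(u_\tau)\big)\le C\,D_\tau(\theta_t)^2.$$

By (7), the group has regret $O(\beta)$, apart from $1/T$ per round. Since $\beta=O(d\Lambda)$, cold rounds cost $O(d\Lambda(1+da_2)M)$ in total. For a fixed arm set the second claim of Theorem 5.2 applies, and they cost $O(d\Lambda M)$.

**Warm rounds.** Write $D_t=D_t(\theta_t)$. Expanding $\sin^2$ at $\phi(x_{t,\star}^\top\theta^\star)$ gives

$$\Delta_t\le2\sqrt{\dot\mu(x_{t,\star}^\top\theta^\star)}\,D_t+D_t^2.\tag{9}$$

Fix $\varepsilon\in[1/T,2]$. We count the warm rounds with $D_t>\varepsilon$. Put $g_t=\dot\phi(u_t)$ and $v_t=\theta_t-\theta^\star$. For such rounds $\tau$ and $t$, (1) gives

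$$\varepsilon<D_t\le e^{5/2}g_t\,x_t^\top v_t\le61g_t,\qquad|D_\tau(\theta_t)|\ge\tfrac12g_\tau\min\{1,|x_\tau^\top v_t|\}.$$

In particular $g_\tau>\varepsilon/61$. So $|D_\tau(\theta_t)|\le\varepsilon/122$ implies $g_\tau|x_\tau^\top v_t|\le2|D_\tau(\theta_t)|$.

Process these rounds in order. Put $t$ into the first bucket whose current members $\tau$ satisfy $\sum_\tau D_\tau(\theta_t)^2\le(\varepsilon/122)^2$. By (7), only $O(\beta/\varepsilon^2)$ buckets are used.

When $t$ enters a bucket, let

$$A=(\varepsilon/S)^2I+\sum_\tau g_\tau^2x_\tau x_\tau^\top,$$

summed over the current members. Then $\|v_t\|_A^2\le5\varepsilon^2$ and $g_tx_t^\top v_t\ge\varepsilon/13$. By Cauchy–Schwarz, $g_t^2\|x_t\|_{A^{-1}}^2\ge1/845$.

Each entry thus multiplies $\det A$ by at least $1+1/845$. The total growth is at most $(1+S^2T^3)^d$, so a bucket has $O(d\Lambda)$ members. The count is therefore $O(d^2\Lambda^2/\varepsilon^2)$.

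Summing over dyadic $\varepsilon$ gives $\sum_{\rm warm}D_t^2=O(d^2\Lambda^3)$. By (9) and Cauchy–Schwarz, warm rounds cost $O(d\Lambda^{3/2}\sqrt W+d^2\Lambda^3)$. The last term is absorbed because $M\ge\Lambda^5$. ∎

### B.2 The Sampling Rule

*Proof of Lemma 5.3(b).* Fix a round and write $\pi=\pi_t$. Let $x_\theta$ be the best arm for $\theta$, and define

$$F(\theta',\theta)=\mu(x_{\theta'}^\top\theta)-\mu(x_{\theta'}^\top\theta^\star),\qquad V_t=\sum_{\theta',\theta}\pi(\theta')\pi(\theta)F(\theta',\theta)^2.$$

**Decoupling.** We first show

$$\sum_\theta\pi(\theta)F(\theta,\theta)\le C\sqrt{dMV_t}+1/T.\tag{10}$$

If $x_\theta^\top\theta<-\Lambda$, then $F(\theta,\theta)\le1/T$. Split the other pairs $(x_\theta,\theta)$ into $O(M)$ coherent groups. For a group $G$, let $V_G$ be the part of $V_t$ with $\theta,\theta'\in G$.

Suppose $G$ has level $\ell<\Lambda$. Then $x_{\theta'}^\top\theta\in[\ell-3,\ell+1]$ on $G\times G$, and

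$$F(\theta',\theta)=x_{\theta'}^\top(\theta-\theta^\star)\int_0^1\dot\mu\big((1-z)x_{\theta'}^\top\theta^\star+z\,x_{\theta'}^\top\theta\big)\,dz.$$

Let $\alpha_{\theta'}$ be this integral with $x_{\theta'}^\top\theta$ replaced by $\ell$. By (1), the replacement changes it by a factor of at most $e^3$. The matrix

$$Y_{\theta'\theta}=\sqrt{\pi(\theta')\pi(\theta)}\,\alpha_{\theta'}x_{\theta'}^\top(\theta-\theta^\star)$$

has rank at most $d$, so $\sum_\theta|Y_{\theta\theta}|\le\sqrt d\,\|Y\|_F$. Hence $G$ contributes at most $e^6\sqrt{dV_G}$ to the left side of (10).

Suppose $G$ has level $\Lambda$. Then $\mu(x_{\theta'}^\top\theta)\ge1-1/T$ on $G\times G$, so $F(\theta',\theta')\le F(\theta',\theta)+1/T$. Averaging over $\theta\in G$ and applying Cauchy–Schwarz bounds the contribution by $\sqrt{V_G}+\pi(G)/T$.

Cauchy–Schwarz over the groups now gives (10).

**Exponential weights.** Put $Z_t(\theta)=f_t(\theta)-f_t(\theta^\star)$, so $|Z_t|\le2$. The point of $\mathcal G$ nearest to $\theta^\star$ has $|Z_t|\le1/T$. Using $e^{-z}\le1-z+z^2$ for $|z|\le1$ and telescoping the normalizing constants gives

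$$\sum_t\mathbb E_{\theta\sim\pi_t}\big[Z_t-Z_t^2/16\big]\le16\log|\mathcal G|+1=O(d\Lambda).$$

Put $B_t=\mathbb E_{\theta\sim\pi_t}\mu(x_\theta^\top\theta)-\mu(x_{t,\star}^\top\theta^\star)$. Average also over $x_t$ and $r_t$, given the past. Then $Z_t$ has mean $V_t-\gamma B_t$, and $Z_t^2$ has mean at most $8V_t+2\gamma^2$. Therefore

$$\mathbb E\sum_t\big(V_t/2-\gamma B_t\big)\le O(d\Lambda)+n\gamma^2/8.$$

The conditional regret of round $t$ equals $\sum_\theta\pi_t(\theta)F(\theta,\theta)-B_t$. By (10) and AM–GM, it is at most

$$(V_t/2-\gamma B_t)/\gamma+C\gamma dM+1/T.$$

The total is $O(d\Lambda/\gamma+\gamma ndM)=O(d\sqrt{\Lambda Mn})$. ∎

### B.3 The Upper Bound in Theorem 5.1

The rounds before the first epoch cost at most $t_0$. There are $O(\Lambda)$ nonempty epochs.

In epoch $j$ we have $b(\bar t)\le4\cdot2^jb_0$. By Lemma 4.1 and John's theorem, $\theta^\star\in\mathcal B$ with probability at least $1-1/T$. Failures therefore contribute at most $1$ in total.

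Evaluate $N$ and $L$ at $b(\bar t)$ and $c$. Then $M\le(d\Lambda)^{O(d)}N$, $1+a_2\le\Gamma L$ and $n\le\bar t$. Combine Lemma 5.3 with step 4 of the algorithm and the trivial bound $n$. The expected regret of the epoch is at most

$$Cd\Lambda^{3/2}\sqrt W+(d\Lambda)^{O(d)}\Psi.$$

The values of $W$ sum to at most $T/\kappa_\star$. Summing over epochs with Cauchy–Schwarz completes the proof. ∎

### B.4 The Lower Bound in Theorem 5.1

We use two standard facts. If the successive observations of an adaptive experiment have conditional affinities at least $1-\delta_1,1-\delta_2,\dots$, then the transcripts have affinity $A\ge\prod_i(1-\delta_i)\ge1-\sum_i\delta_i$. This follows by summing out the observations from last to first. The total variation distance is at most $\sqrt{1-A^2}$.

**The term $\sqrt T$.** Use the arms $\pm e_1$ and the parameters $\pm e_1/(10\sqrt T)$. There are at most $2T$ observations, each with affinity at least $1-1/(200T)$. So the transcripts are within $1/5$ in total variation. A wrong arm costs $\Omega(T^{-1/2})$, which gives regret $\Omega(\sqrt T)$.

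For the term $\Psi$, fix $t\le T$ and $\theta\in\Theta$. Write $b=b(t)$, $\mathcal V=\mathcal V_b(\theta)$ and $\mathcal D=\mathcal D_b(\theta)$. Put

$$g=8d\Lambda,\qquad L_0=\Big\lfloor\frac{s_2}{16dg}\Big\rfloor,\qquad K_i=\Big\lfloor\sqrt{\frac{s_i}{16d^2g}}\Big\rfloor,\qquad\mathcal M=\prod_{i=3}^d\{0,\dots,K_i\}.$$

If $L_0=0$, then $LN=\tilde O(1)$ and the bound $\Omega(\sqrt T)$ suffices. So assume $L_0\ge1$. Then $L_0=\tilde\Omega(L)$ and $|\mathcal M|=\tilde\Omega(N)$.

**Step 1: a section of the body.** Let $v_0$ be a longest vector of $\mathcal V$, and let $w$ be the longer of $\theta\pm v_0/2$. Then $s_1\le\|\theta\|+\|v_0\|\le3\|w\|$.

If $y\in\mathcal D/8$, then $w+y\in(1+\nu)\theta+\frac58\mathcal V$ for some $|\nu|\le1/8$. Dividing by $1+\nu$ shows that

$$\alpha(w+y)\in\theta+\mathcal V\quad\text{for some }\alpha\ge1/2.\tag{11}$$

By Cauchy interlacing, $\mathcal J\cap w^\perp$ has semi-axes at least $s_2,\dots,s_d$. Let $e_2,\dots,e_d$ now denote the corresponding orthonormal basis of $w^\perp$. By convexity, (11) applies to every $y=\sum_{i\ge2}y_ie_i$ with $|y_i|\le s_i/(8d)$.

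**Step 2: layers of haystacks.** For $m\in\mathcal M$ define, with $0/0=0$,

$$y_{j,m}=-g(j+\|m\|^2)e_2+g\sum_{i\ge3}K_im_ie_i\qquad(0\le j\le L_0),$$

$$x_{j,m}=\frac1{2d}\Big[e_2+\sum_{i\ge3}\frac{2m_i}{K_i}e_i+g\big(j-\|m\|^2+\tfrac12\big)\frac w{\|w\|^2}\Big]\qquad(0\le j<L_0).$$

Both $gL_0$ and $g\|m\|^2$ are at most $s_2/(16d)\le\|w\|$, and $gK_i^2\le s_i/(8d)$. So $\|x_{j,m}\|\le1$, and (11) yields a parameter

$$\theta_{j,m}=\alpha_{j,m}(w+y_{j,m})\in\theta+\mathcal V\subseteq\Theta.$$

Direct computation gives

$$x_{j,m}^\top(w+y_{j',m'})=\frac g{2d}\Big(j-j'-\|m-m'\|^2+\frac12\Big).$$

Hence $x_{j,m}^\top\theta_{j,m}\ge\Lambda$. Also $x_{j,m}^\top\theta_{j',m'}\le-\Lambda$ whenever $j\le j'$ and $(j,m)\ne(j',m')$.

Call $\theta_{L_0,0}$ the *null* parameter. Under it every $x_{j,m}$ has mean at most $\mu(-\Lambda)\le1/(100T)$. The arm $0$ has mean $1/2$ under every parameter.

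**Step 3: indistinguishability.** Fix an integer $1\le H\le\min\{L_0,t\}$. In phase $j=0,\dots,H-1$, offer $\{0\}\cup\{x_{j,m}:m\in\mathcal M\}$ for $\lfloor t/H\rfloor$ rounds. Keep offering the last set afterwards.

Compare the null with $\theta_{j,m}$. Stop when $x_{j,m}$ is first chosen, before its reward is seen, or when phase $j$ ends. Until then, each reward has affinity at least $1-1/(100T)$. Each of the at most $b$ answers has affinity at least $\cos(2\epsilon_b)\ge1-1/(200b)$. The stopped transcripts have affinity at least $0.985$, so they are within $1/5$ in total variation.

**Step 4: regret.** Under the null, each play of a nonzero arm costs at least $1/4$. Suppose the expected null regret is at most $H|\mathcal M|/16$. Then some $x_{j,m}$ is played in its phase with null probability at most $1/4$.

Under $\theta_{j,m}$, this arm is missed throughout its phase with probability at least $1/2$. The expected regret is then at least $\lfloor t/H\rfloor/8$. So every learner has worst-case regret at least

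$$\tfrac1{16}\min\{H|\mathcal M|,\ t/H\}.$$

The choice $H=1$ uses a fixed arm set and gives $\tilde\Omega(\min\{t,N\})$. The choice $H=\max\{1,\min\{L_0,\lfloor\sqrt{t/|\mathcal M|}\rfloor\}\}$ gives $\tilde\Omega(\min\{t,\sqrt{tN},LN\})$. Taking the supremum over $t$ and $\theta$ completes the proof. ∎

*Proof of Proposition 5.7.* As above, we may assume $L_0\ge1$. Offer the sets $\{0,x_{j,m}\}$ one per round, in order of nondecreasing $j$, for $\min\{t,L_0|\mathcal M|\}$ rounds.

Under $\theta_{j,m}$, an optimistic learner plays $x_{j,m}$ with probability at least $1/2$. By the calculation in Step 3, it does so under the null with probability at least $3/10$. Each of these rounds therefore has expected null regret at least $3/40$. ∎

## C Additional Discussions

### C.1 Evaluating the Confusion Body

We always have $s_1\le2S$. If $\mathcal D$ contains a centered $j$-dimensional ball of radius $R$, then $s_j\ge R/\sqrt d$. If $\mathcal D$ lies within distance $R$ of a $j$-dimensional subspace, then $s_{j+1}\le R$.

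*Proof of Corollary 5.4.* Take the uninformative pool $\{0\}$ and $b(t)=t$. Then $t_0\le b_0$ and $\mathcal D_b(0)=\Theta$. Apply Theorem 5.1. ∎

*Proof of Corollary 5.5.* Rounds with $b(t)=0$ affect (5) by at most $t_0$, so let $b\ge1$.

**Every pool.** A uniform unit vector $u\in U$ satisfies $\mathbb P(|q^\top u|<z\|q\|)\le\sqrt d\,z$. By a union bound, some $\theta=Su/2$ has $|q^\top\theta|\ge R\|q\|$ for all $q\in\mathcal Q$, where $R=S/(4\sqrt dP^2)$.

Let $\|v\|\le\epsilon_bR$ and $h=|q^\top\theta|$. Then $|q^\top v|\le\epsilon_bh\le h/2$, so

$$|\phi(q^\top(\theta\pm v))-\phi(q^\top\theta)|\le\frac{\epsilon_bh}{4\cosh(h/4)}\le\epsilon_b.$$

Thus $\mathcal D_b(\theta)$ contains the $d$-dimensional ball of radius $\epsilon_bR$. It also contains the ball of radius $S/2$ in $\mathbb R\theta+U^\perp$. Up to constants depending on $d$, this gives $s_{k+1}\gtrsim S$ and $s_d\gtrsim S/(P^2\sqrt b)$.

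**A matching pool.** Let $e_1,\dots,e_r$ be an orthonormal basis of $U$. Put $m=\lfloor P/(5d^2)\rfloor$ and $\lambda=\min\{m^2/S,1/3\}$. Take the key-terms

$$\lambda\Big(e_j-\frac\alpha me_i\Big)\ \ (i\ne j,\ |\alpha|\le2m),\qquad\frac{\lambda\alpha'}{m^2}e_i\ \ (0\le\alpha'<m),\qquad\frac{e_i}S,\tag{12}$$

with $\alpha,\alpha'$ integers. There are at most $5r^2m\le P$ of them. The pool contains each $e_i/S$. It also contains $\lambda(e_j-ae_i)$ for every $i\ne j$ and every multiple $a\in[-2,2]$ of $m^{-2}$.

Fix $\theta\in\Theta$. Write its projection onto $U$ as $\theta_iu$, where $u_i=1$ and all $|u_j|\le1$. For each $j\ne i$, choose $q_j=\lambda(e_j-ae_i)$ with $|u_j-a|\le m^{-2}$. Then $|q_j^\top u|\le1/S$.

The questions $q_j$ and $e_i/S$ all satisfy $|q^\top\theta|\le1$. Since $\dot\phi>1/7$ on $[-2,2]$, every $v\in\mathcal V_b(\theta)$ has

$$|q_j^\top v|\le7\epsilon_b,\qquad|v_i|\le7S\epsilon_b.$$

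Therefore

$$\lambda|v_j-v_iu_j|=|q_j^\top v-v_i\,q_j^\top u|\le14\epsilon_b.$$

So $\mathcal D_b(\theta)$ lies within $14\sqrt d\,\epsilon_b/\lambda$ of the $(k+1)$-dimensional space $\mathbb Ru+U^\perp$. Every axis after the first $k+1$ thus satisfies $1+s_j\lesssim1+S/(P^2\sqrt b)$. Substituting both estimates into (3) and applying Theorem 5.1 proves the corollary. ∎

**Dependence on $d$ in (6).** Use (12) with $m=\lceil\sqrt S\rceil$, so that $\lambda=1/3$. Once $b(\bar t)\ge Cd^3\Gamma^2$, we have $a_i\le1/(16d)$ for all $i\ge k+2$. The corresponding factors in (4) equal $1$, so $M\le\Lambda^5(25dS)^{(k-1)/2}$. Under a linear schedule, the earlier epochs last only $\mathrm{poly}(d,\Lambda)/\rho$ rounds. Lemma 5.3 then gives the upper bounds in (6) with factors polynomial in $d$ for fixed $k$.

*Proof of Corollary 5.6.* Choose a unit vector $u$ and $\chi\in(0,1]$ with $|q^\top u|\ge\chi$ for every nonzero $q\in\mathcal Q$. Let $\theta=Su/2$ and $\|v\|\le\chi S/8$.

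For nonzero $q$, the numbers $q^\top(\theta\pm v)$ have the sign of $q^\top\theta$ and magnitude at least $\chi S/4$. So $\phi$ changes by at most $\phi(-\chi S/4)\le e^{-\chi S/8}$. This is at most $\epsilon_T$ when $T\le e^{\chi S/4}/400$.

Hence $s_d\ge\chi S/(8\sqrt d)$ for every $b\le T$, and Theorem 5.1 gives the lower bounds. Ignoring the answers gives the upper bounds. ∎

### C.2 Ordinal Answers

*Proof of Theorem 6.1.* Logistic answers are ordinal, because $\mu(1)>2/3$. So the lower bounds in (6) apply.

For the upper bounds, use (12) with $m=\lceil\sqrt S\rceil$. Write $q_{ij}(a)=(e_j-ae_i)/3$. We ask $O(d^2\Lambda)$ questions, repeat each $O(\log(d\Lambda T))$ times, and take majorities. This uses $O(b_0)$ answers. By Azuma's inequality, with probability at least $1-1/T$, every majority with $|q^\top\theta^\star|\ge1$ is correct. Assume this event.

For each $i\ne j$, ask $q_{ij}(-2)$ and $q_{ij}(2)$. If the majorities differ, bisect to find adjacent grid values with different majorities, and call one of them $a_{ij}$. One of these two questions has utility above $-1$, and the other has utility below $1$. Their utilities differ by at most $1$. Hence

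$$|\theta_j^\star-a_{ij}\theta_i^\star|\le6.$$

Suppose some $i$ yields a value $a_{ij}$ for every $j\ne i$. Put $u=e_i+\sum_{j\ne i}a_{ij}e_j$. Then $\theta^\star$ lies within $6\sqrt d$ of $\mathbb Ru+U^\perp$.

If the largest of $|\theta_1^\star|,\dots,|\theta_r^\star|$ is at least $3$, its index has this property. Indeed, its two endpoint utilities have opposite signs and magnitude at least $1$ for every $j$. So if no index works, all these coordinates are below $3$ in magnitude, and the same conclusion holds with $u=e_1$.

In both cases $\theta^\star$ lies in a known box with $k+1$ half-widths equal to $S$ and the others equal to $\min\{S,6\sqrt d\}$. This box has $a_2=S$ and $M=\tilde O(S^{(k-1)/2})$. The questions take $O(b_0/\rho)$ rounds. Run step 4 of Algorithm 1 on the remaining rounds. Lemma 5.3 then gives (6). ∎
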